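# Ariadne: The Exact Price of Truth Discovery without Fines in Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile crowd sensing (MCS) platform estimates unknown values from the data of workers whose costs are private and whose effort is hidden. It has a fixed budget, no ground truth, and no power to fine. We determine how much accuracy it can buy from a large crowd when workers choose among arbitrary regular noise densities that are symmetric and treat the tasks alike. The answer depends on the Fisher information $I(f)$ of a density $f$ and on the least Fisher information $J(f)$ of a function lying above $f$. Against an omniscient platform that buys noise of shape $f$ at cost, the optimal ratio of (trimmed) mean squared errors is exactly
$$\frac{e}{e-1}\cdot\frac{I(f)}{J(f)}.$$
We give a payment mechanism, Ariadne, that attains this ratio at *every* Bayesian Nash equilibrium, without cost bids, priors or ground truth. No mechanism with nonnegative payments does better, even with all three. The ratio is finite exactly when there are at least three tasks. For Gaussian noise it is 2.246 with three tasks and 1.595 with ten.

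## 1 Introduction

Truth discovery algorithms aggregate crowd data by giving more weight to workers who appear reliable. Reliability, however, is something that workers choose at a cost. The accuracy of an MCS system therefore depends on its payments as much as on its aggregation rule.

Jin, Su and Nahrstedt [1] formulated the resulting design problem: find nonnegative payments, within a budget, that make truth discovery as accurate as possible at equilibrium. Their mechanism, Theseus, pays a constant minus a multiple of the squared distance to a peer. It has an equilibrium in which all participants exert maximum effort. The design problem itself remained unsolved. Theseus needs bounds on costs and a prior on qualities, its payments can be negative, and its analysis covers one equilibrium under Gaussian noise. Its authors also considered paying workers according to their truth discovery weights, but found the induced game difficult to analyze.

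We solve the design problem for large crowds and general noise. The obstacle is easy to describe. If payments are nonnegative and $f\le\mu d$ pointwise, then a worker with noise density $d$ can earn a $1/\mu$ fraction of what a worker with density $f$ earns. Thus $\mu$ poor workers can collect the pay of one good worker, although together they may supply much less information. This suggests that a platform can pay only for
$$J(f)=\inf\{I(g):g\ge f\},$$
where $g$ may have any finite mass. We show that this obstacle and the known cost of private information are the only losses, and that they multiply.

The contributions are as follows.

- We determine the optimal ratio for every noise shape (Theorem 1).
- We construct a mechanism that attains it at every equilibrium and never exceeds the budget (Theorem 4). Its simplest version pays in proportion to randomly scaled truth discovery weights (Corollary 2).
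- We prove a matching lower bound against mechanisms with priors, arbitrary communication and access to the ground truth (Theorem 5).

## 2 Related Work

Theseus builds on peer prediction [2]. Cai, Daskalakis and Papadimitriou [3] attain the full-information optimum with similar quadratic payments, assuming known effort functions and allowing negative payments. Nonnegative payments for information are studied in [4, 5]. Hu, Wainwright and Bates [6] auction Fisher information when quality is private but fixed, and verify it on a large sample from one seller. In our setting, each worker chooses her quality and supplies one number per task.

Budget feasible procurement [7] treats private costs when contributions are observable. Anari, Goel and Nikzad [8] proved that its optimal large-market ratio is $e/(e-1)$. Our random multipliers discretize their allocation rule, and our lower bound uses their hard cost distribution. Anagnostides et al. [9] obtain ratio 2 at all equilibria without bids, again with observable contributions, and show that 2 is optimal for deterministic cost-oblivious rules. To our knowledge, no exact ratio was known when quality is also hidden and chosen by the workers.

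Several of our tools are classical. Inverse squared residuals are standard truth discovery weights [10]. Shrinking a smoothing parameter is graduated non-convexity [11], and our final correction is a one-step M-estimator. Compton and Valiant [12] study aggregation with unknown Gaussian variances, without incentives. Our payments use Hyvärinen's score [13]. Its nonnegativity is the superharmonicity condition of Stein [14], which explains the threshold of three tasks. Minimizing $I(g)$ over $g\ge f$ with the mass of $g$ fixed is Huber's least favorable contamination problem [15]. The Gaussian extremal rule and its constants appear in Berger's work on restricted-risk Bayes estimation [16]. Imitating one action by others is a basic argument of contract theory [17]. What is new here is that $J$ determines the value of the mechanism design problem, together with the mechanism and the lower bound that prove it.

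## 3 Preliminaries

This section describes the system, the truth discovery algorithm, the game and the design objectives.

### 3.1 System Overview

There are $S$ workers and $M$ tasks, with unknown ground truth $\theta\in\mathbb R^M$. Each worker $s$ in the set $\mathcal S'$ of participants chooses a noise density $f_s$ and submits $x_s=\theta+\xi_s$, where $\xi_s\sim f_s$. Given these choices, the noises are independent of each other and of $\theta$. As in [1], workers choose how to sense and submit what they measure.

For $g\ge0$ with $\sqrt g\in H^1(\mathbb R^M)$, not necessarily of mass one, put
$$I(g)=4\int|\nabla\sqrt g|^2 .$$
This functional is convex and positively homogeneous. For a probability density it is the trace of the Fisher information matrix for location.

**Definition 1 (Noise Density).** A noise density is a bounded probability density $f$ with $I(f)<\infty$ that is invariant under permutations and sign changes of the coordinates. Its *rescaled copies* are $\sigma^{-M}f(x/\sigma)$ for $\sigma>0$.

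The invariance says that a worker is unbiased and treats the tasks alike. It holds for the Gaussians of [1], for any symmetric noise that is i.i.d. across tasks, and for mixtures of these. We assume neither unimodality nor finite variance.

### 3.2 Truth Discovery

We use the usual alternation of weight calculation and truth estimation, with a bandwidth $h$ that shrinks in each round. Fix $0<\kappa\le1/100$ and put $K=\lceil27\kappa^{-5}\rceil$.

> **Algorithm 1: Truth Discovery**
>
> *Input:* more than $K$ distinct data vectors $x_s$.
>
> 1. Let $y$ be their mean. Let $h$ be the smallest number in $\{0.9^i:i\in\mathbb Z\}$ that is at least $2\max_{s,j}|x_s-x_j|/\kappa$.
> 2. Set $q_s=h^2/(h^2+|x_s-y|^2)$ for every $s$.
> 3. If $\sum_sq_s\le K$, return $y$, $h$ and $(q_s)$.
> 4. Set $y\leftarrow\sum_sq_sx_s/\sum_sq_s$ and $h\leftarrow0.9h$, and go to step 2.

The algorithm terminates because $\sup_y\sum_sq_s\to1$ as $h\to0$.

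### 3.3 Game Theoretic Model

**Definition 2 (Market).** A worker's *type* is a menu of noise densities with nonnegative costs. She may also drop out at no cost. A *market* consists of a budget $B>0$, a prior for $\theta$, and a type distribution for each worker. The types and $\theta$ are mutually independent.

Types and sensing choices are private. A worker's utility is her payment minus her cost. In a *Bayesian Nash equilibrium* (BNE), possibly mixed, each type of each worker maximizes her expected utility.

We assume that each market involves finitely many densities, with no bound on their number. This serves only to ensure measurability and the existence of equilibria. Our upper bounds apply equally to any BNE with infinite menus, such as the intervals of standard deviations in [1].

We also need to say when individual workers are small.

**Definition 3 (Resolution).** For $M\ge3$, a market has resolution $\delta>0$ if each of its densities satisfies
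$$\mathbb E|\xi|^{-5/2}\le\delta^{-1/2}\,\mathbb E|\xi|^{-2}.\tag{1}$$

Every market has a positive resolution, since its densities are bounded. For Gaussians, $\delta$ is a constant multiple of the smallest feasible standard deviation. The platform need not know $\delta$.

### 3.4 Design Objectives

Payments must be *nonnegative*, and *budget feasible* in the sense that their expected sum is at most $B$. Individual rationality holds at any BNE because a worker can drop out.

At a mixed equilibrium it may occasionally happen that nobody participates. We therefore measure the error of an estimate $x^*$ outside an event of small probability.

**Definition 4 (Trimmed Error).**
$$\mathrm{MSE}_\varepsilon=\inf_{\Pr(\mathcal E)\ge1-\varepsilon}\frac1M\,\mathbb E\big[|x^*-\theta|^2\mathbf 1_{\mathcal E}\big].$$

Our guarantee will also bound the error probability used in [1].

## 4 Mathematical Formulation

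We first relate error to information, using a trimmed form of the van Trees inequality [18].

**Lemma 1.** *Let $\theta\sim N(0,\mathrm{Id})$. Let $\Omega$, the collection of all types and coin tosses, be independent of $\theta$ and determine the workers' densities. If $x^*$ is a function of $\Omega$ and the data, then for $0<\varepsilon<1/25$,*
$$\mathrm{MSE}_\varepsilon\ge\frac{(1-5\sqrt\varepsilon)M}{\mathcal I},\qquad\text{where }\ \mathcal I=M+\mathbb E\sum_{s\in\mathcal S'}I(f_s).$$

*Proof.* Given $\Omega$, the joint density of $\theta$ and the data has its square root in $H^1$. Let $\ell$ be its logarithmic gradient in $\theta$. Given $\Omega$, this is a sum of independent centered terms, so $\mathbb E|\ell|^2=\mathcal I$.

Put $z=x^*-\theta$. Take an event $\mathcal E$ of probability at least $1-\varepsilon$ and a number $v>\mathbb E[|z|^2\mathbf 1_{\mathcal E}]/M$. Let $\bar z$ be $z$ with each coordinate clipped to $[-b,b]$, where $b^2=v/\sqrt\varepsilon$. Markov's inequality, integration by parts in $\theta$, and Cauchy–Schwarz give
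$$M(1-\varepsilon-v/b^2)\le\sum_m\Pr(|z_m|<b)=\mathbb E[\bar z\cdot\ell]\le\sqrt{M(v+\varepsilon b^2)\,\mathcal I}.$$
Hence $v\mathcal I/M\ge(1-2\sqrt\varepsilon)^2/(1+\sqrt\varepsilon)\ge1-5\sqrt\varepsilon$. ∎

A *plan* assigns each worker an item from her menu, or no item, as a possibly random function of all types. It is *affordable* if its expected total cost is at most $B$. Let $\mathrm{OPT}_f$ be the supremum of $\mathbb E\sum_sI(f_s)$ over affordable plans that use only rescaled copies of $f$. The menus may contain any other densities as well. Thus $M/\mathrm{OPT}_f$ is the Cramér–Rao benchmark of a platform that knows all costs, dictates effort, and buys noise of shape $f$ at cost.

**Payment Mechanism Design Problem.** For $M\ge3$, find the least $r=r(f)$ with the following property. For every $\varepsilon>0$ there is $N_0$ such that every market with $\delta^2\mathrm{OPT}_f\ge N_0$ admits a nonnegative budget feasible mechanism, an estimator and a BNE with
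$$\mathrm{MSE}_\varepsilon\le(r+\varepsilon)\,M/\mathrm{OPT}_f .$$
The mechanism may be any of those described in Section 7.1.

**Definition 5 (Purchasable Information).** $J(f)=\inf\{I(g):\ g\ge f,\ \sqrt g\in H^1\}$.

Clearly $J\le I$, and rescaling by $\sigma$ divides both by $\sigma^2$. Throughout, $\rho=e/(e-1)$.

**Theorem 1.** *For $M\ge3$ and every noise density $f$, we have $J(f)>0$ and*
$$r(f)=\rho\,\frac{I(f)}{J(f)}.$$
*Ariadne attains this ratio at every BNE, with parameters depending only on $f$ and $\varepsilon$. For $M\le2$ and every $f$, no finite ratio can be guaranteed, even as $S\to\infty$ with i.i.d. types and a fixed budget per worker.*

Section 6 proves the upper bound and Section 7 the lower bound.

## 5 Proposed Payment Mechanism

In this section and the next, $M\ge3$. Each worker selects a contract, which determines both how her data are used and how she is paid.

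**Definition 6 (Contract).** For $L\ge1$, let $\Psi_L$ be the set of maps $\psi:\mathbb R^M\setminus\{0\}\to\mathbb R^M$ that commute with signed permutations, have a locally Lipschitz derivative, and satisfy almost everywhere
$$\|D^k\psi(x)\|\le\frac{L}{|x|^{k+1}}\quad(k=0,1,2),\qquad W_\psi(x):=2\operatorname{div}\psi(x)-|\psi(x)|^2\ge\frac1{L|x|^2}.$$
Write $\omega_\psi(x)=|x|^2W_\psi(x)$. By convention, $\omega_\psi(0)=1$, and $\psi$ and $\operatorname{div}\psi$ vanish at $0$.

The basic example, which lies in $\Psi_L$ for large $L$, is
$$\psi_0(x)=\frac{(M-2)x}{|x|^2},\qquad W_{\psi_0}(x)=\frac{(M-2)^2}{|x|^2}.$$

By the Arzelà–Ascoli theorem, $\Psi_L$ is compact under local $C^1$ convergence. The parameters of Ariadne are a nonempty closed set $\Psi\subseteq\Psi_L$, the number $\kappa$, and probabilities $\pi_1,\dots,\pi_n$.

> **Algorithm 2: Ariadne**
>
> 1. Privately send each worker an independent multiplier $a_s$, equal to $i/n$ with probability $\pi_i$.
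> 2. Each participant selects $\psi_s\in\Psi$, then senses and submits $x_s$. Other workers are paid nothing.
> 3. If $|\mathcal S'|\le K$ or two data vectors coincide, split $B$ equally among the participants, output any estimate, and stop.
> 4. Run Algorithm 1. Put $z_s=x_s-y$ and $w_s=a_s\,q_s\,\omega_{\psi_s}(z_s)$.
> 5. Pay $p_s=Bw_s/\sum_jw_j$, and output
> $$x^*=y+M\,\frac{\sum_s\psi_s(z_s)}{\sum_s\operatorname{div}\psi_s(z_s)}.$$

The last denominator is positive because $2\operatorname{div}\psi\ge W_\psi>0$ away from $0$. In every realization, payments are nonnegative and sum to at most $B$.

A BNE exists by the theorem of Milgrom and Weber [19] for games with independent types, compact action spaces and bounded equicontinuous payoffs. Indeed, payments are bounded and continuous in the contracts. Costs above $2B$ can be replaced by $2B$, and unavailable densities can be given that cost.

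## 6 Parameterization

### 6.1 Parameter Selection

**Contracts.** Define
$$J_\Psi(f)=\sup_{\psi\in\Psi}\int W_\psi f,$$
and let $\mathrm{OPT}_\Psi$ be the supremum of $\mathbb E\sum_sJ_\Psi(f_s)$ over all affordable plans. The set $\Psi_L$ is closed under $\psi\mapsto\sigma^{-1}\psi(\cdot/\sigma)$, so $J_{\Psi_L}$ scales as $J$ does. The next theorem shows that a large $L$ loses almost nothing.

**Theorem 2.** *For every noise density $f$, $J_{\Psi_L}(f)$ increases to $J(f)$ as $L\to\infty$. In particular, $J(f)\ge(M-2)^2\,\mathbb E|\xi|^{-2}>0$.*

*Proof.* For a contract $\psi$ and $v\in C_c^\infty(\mathbb R^M\setminus\{0\})$, integration by parts gives
$$\int W_\psi v^2=\int\big(-4v\,\psi\cdot\nabla v-|\psi|^2v^2\big)\le4\int|\nabla v|^2 .$$
Such functions are dense in $H^1$, so Fatou's lemma extends the inequality to $H^1$. As $W_\psi\ge0$, every $g\ge f$ satisfies $\int W_\psi f\le\int W_\psi g\le I(g)$. Hence $J_{\Psi_L}\le J$.

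For the reverse inequality, let $\dot H^1$ be the completion of $C_c^\infty$ under $\langle u,v\rangle=\int\nabla u\cdot\nabla v$, with norm $\|\cdot\|$. Put $\phi=\sqrt f$. If $v\in\dot H^1$ and $v\ge\phi$, then $\phi+\chi(v-\phi)$ is an $H^1$ majorant of $\phi$ for any smooth cutoff $\chi\ge0$. For standard expanding cutoffs it tends to $v$ in $\dot H^1$. Therefore
$$J(f)=\inf\{4\|v\|^2:\ v\in\dot H^1,\ v\ge\phi\}.\tag{2}$$

For $0\le m\in C_c^\infty$, let $u_m\in\dot H^1$ be the Newtonian potential, so that $-\Delta u_m=m$. Let $v$ be the projection of $\phi$ onto the closure of this convex cone of potentials. Then $\langle\phi-v,v\rangle=0$, and $\int(\phi-v)m=\langle\phi-v,u_m\rangle\le0$ for every $m$. Thus $v\ge\phi$, and $J(f)\le4\|v\|^2$.

Choose nonzero potentials $u=u_m$ tending to $v$. The projection $v$ is invariant under signed permutations, so by averaging we may take $m$ invariant. Each $u$ is smooth and positive, with $u\asymp(1+|x|)^{2-M}$ and $\|D^ku\|=O((1+|x|)^{2-M-k})$. Hence $\psi=-2\nabla u/u$ satisfies the derivative bounds of Definition 6 for some $L$. Direct calculation gives $W_\psi=4m/u\ge0$. Since $\phi^2/u\ge2\phi-u$,
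$$\int W_\psi f\ge4\int(2\phi-u)m=4\big(2\langle\phi,u\rangle-\|u\|^2\big)\longrightarrow4\|v\|^2\ge J(f).$$
Finally, $W_\psi$ is concave in $\psi$. So for $0<t<1$, the map $(1-t)\psi+t\psi_0$ has score at least $(1-t)W_\psi+t(M-2)^2/|x|^2$, and it belongs to some $\Psi_L$. Let $t\to0$. ∎

**Multipliers.** Let $\rho_n>1$ be the number for which
$$\pi_i=\frac1{n\rho_n-i},\qquad i=1,\dots,n,$$
sum to one. For $r>1$, the sum $\sum_i1/(nr-i)$ decreases in $r$, is at most $1$ at $r=2$, and tends to $\ln\frac r{r-1}$ as $n\to\infty$. Hence $\rho_n\le2$ and $\rho_n\to\rho$. We will use
$$\pi_i\ge\frac1{2n},\qquad\pi_i\,\frac in+\frac1n=\rho_n\pi_i.\tag{3}$$

### 6.2 Analysis

Below, $C$ denotes constants depending only on $M$ and $L$, and $\kappa$ is sufficiently small in terms of $M$ and $L$. Translating the data translates $y$ and the estimate of step 5, and leaves payments unchanged. We therefore take $\theta=0$ in the proofs.

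Let $\mathcal O$ consist of all types, multipliers and choices, together with the orbit of each $\xi_s$ under signed permutations. Given $\mathcal O$, the noises are independent and uniform on their orbits. Their lengths $r_s=|\xi_s|$ are then fixed, and they have mean $0$ and covariance $r_s^2\,\mathrm{Id}/M$.

The first lemma holds however the workers behave. This is what allows us to control every equilibrium.

**Lemma 2.** *If $|\mathcal S'|>K$, then the output of Algorithm 1 satisfies $|y-\theta|\le\kappa h$ with probability at least $1-\kappa$, conditionally on $\mathcal O$.*

*Proof.* For a bandwidth $h$, put $d_s=h^2+r_s^2$ and $\bar q_s=h^2/d_s$. Define
$$Q(h)=\sum\bar q_s,\quad V(h)=\sum\bar q_s(1-\bar q_s),\quad\zeta=\sum\bar q_s\xi_s,\quad\Gamma=\sum\bar q_s\,\xi_s\xi_s^{\mathsf T}/d_s .$$
Given $\mathcal O$, we have $\mathbb E|\zeta|^2=h^2V$, $\mathbb E\Gamma=(V/M)\mathrm{Id}$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le V$. By Chebyshev's inequality,
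$$|\zeta|\le\kappa^2hQ\quad\text{and}\quad\|\Gamma-\mathbb E\Gamma\|_F\le\kappa Q\tag{4}$$
hold except with probability $2V/(\kappa^4Q^2)$.

These failure probabilities telescope over the bandwidths. Termwise comparison gives $Q(h)-Q(0.9h)\ge0.19V(h)$ and $Q(0.9h)\ge0.81Q(h)$. Thus
$$\frac{V(h)}{Q(h)^2}\le\frac1{0.19}\Big(\frac1{Q(0.9h)}-\frac1{Q(h)}\Big).$$
The sum over all grid values with $Q(h)\ge K/2$ is at most $2/(0.19\cdot0.81K)\le13/K$. So (4) holds at all these values except with probability $26/(\kappa^4K)$.

We now show that $|y|\le\kappa h$ throughout the run. Fix a participant $s$. Except with probability $2^{-K}$, some other participant $j$ has $\xi_s\cdot\xi_j\le0$, and then $|\xi_s|\le|\xi_s-\xi_j|$. In that case the initial mean has length at most twice the diameter of the data, so the claim holds initially.

Suppose $|y|\le\kappa h$. The function $\ln(h^2+|\xi_s-y|^2)$ is $1/h$-Lipschitz in $y$, so
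$$e^{-\kappa}\bar q_s\le q_s\le e^\kappa\bar q_s.\tag{5}$$
If the algorithm continues, then $Q(h)\ge K/2$, and (4) applies. Write $q_s=\bar q_s/(1+t_s)$ with $t_s=(|y|^2-2\xi_s\cdot y)/d_s$. Then $|t_s|\le3\kappa h/\sqrt{d_s}\le3\kappa$, and
$$q_s\xi_s=\bar q_s\xi_s+\frac{2\bar q_s\,\xi_s\xi_s^{\mathsf T}y}{d_s}+\bar q_s\xi_s\Big(\frac{t_s^2}{1+t_s}-\frac{|y|^2}{d_s}\Big).$$
The last term has length at most $19\kappa^2h^2\bar q_sr_s/d_s\le10\kappa^2h\bar q_s$. Since $M\ge3$, the operator norm of $\mathbb E\Gamma$ is at most $Q/3$. Summing, and using (4) and (5), the next iterate satisfies
$$|y'|\le e^\kappa\big(\tfrac23+13\kappa\big)\kappa h\le\kappa\cdot0.9h .$$
The total failure probability is at most $27/(\kappa^4K)\le\kappa$. ∎

Fix a strategy profile. Put $Y_s=W_{\psi_s}(\xi_s)$, and treat all terms belonging to nonparticipants as zero. Define
$$T=\mathbb E\sum_sY_s,\qquad A=\mathbb E\sum_sa_sY_s\le T.$$
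With $\Lambda_0=2ML$, Definition 6 gives $1/\Lambda_0\le\omega_\psi\le\Lambda_0$ and $|\nabla\omega_\psi(x)|\le C/|x|$. Together with (1), this shows that for every density and contract,
$$\mathbb EY_s^{5/4}\le C\,\mathbb E|\xi_s|^{-5/2}\le C\delta^{-1/2}\,\mathbb EY_s.\tag{6}$$
Put $\Lambda=2\Lambda_0^2K/\kappa$ and $A_0=\Lambda/(\kappa^4\delta^2)$. We next show that every worker can secure a linear price for her score.

**Lemma 3.** *There is $\eta\le C\kappa\le1/2$, depending only on $M$, $L$ and $\kappa$, with the following property. Let*
$$\lambda=\frac{(1-\eta)B}{\max(A,A_0)}.$$
*If worker $s$ has multiplier $a_s$ and chooses any available $(f,\psi)$ while the others follow the profile, then her expected payment is at least $a_s\lambda\int W_\psi f$.*

*Proof.* Suppose first that $|\mathcal S'|>K$ and that the output satisfies $|y|\le\kappa h$. We claim that every participant $j$ has
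$$w_j/h^2\le(1+C\kappa)\,a_jY_j.\tag{7}$$
If $r_j\ge h/\Lambda_0$, then $|y|\le\Lambda_0\kappa r_j$. So $\omega_{\psi_j}(z_j)/\omega_{\psi_j}(\xi_j)$ is within $C\kappa$ of $1$, and (7) follows from (5). If $r_j<h/\Lambda_0$, then $w_j/h^2\le a_j\Lambda_0/h^2\le a_j/(\Lambda_0r_j^2)\le a_jY_j$.

Now consider worker $s$. If $r_s\ge h/\sqrt\kappa$, the same comparison gives $w_s/h^2\ge(1-C\kappa)a_sY_s$. Otherwise $q_s\ge\kappa/2$. Since $\sum_jw_j\le\Lambda_0K$, her share of the budget is then at least $a_s/\Lambda$. In both cases,
$$\frac{p_s}B\ge(1-C\kappa)\,\frac{a_sY_s}{\sum_{j\ne s}a_jY_j+\Lambda Y_s}.\tag{8}$$
This also holds when $|\mathcal S'|\le K$, since her share is then at least $1/K$.

Each $W_\psi$ is invariant under signed permutations, so the right side of (8) is determined by $\mathcal O$. By Lemma 2, (8) therefore holds for $\mathbb E[p_s\mid\mathcal O]$, with a larger $C$.

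The sum over $j\ne s$ is independent of worker $s$ and has mean at most $A'=\max(A,A_0)$. Jensen's inequality and $1/(1+t)\ge1-t^{1/4}$ give
$$\mathbb E\frac{Y_s}{\sum_{j\ne s}a_jY_j+\Lambda Y_s}\ge\mathbb E\frac{Y_s}{A'+\Lambda Y_s}\ge\frac{\mathbb EY_s-(\Lambda/A')^{1/4}\,\mathbb EY_s^{5/4}}{A'} .$$
Since $(\Lambda/A')^{1/4}\le\kappa\delta^{1/2}$, (6) shows that this is at least $(1-C\kappa)\mathbb EY_s/A'$. ∎

**Theorem 3.** *If $\mathrm{OPT}_\Psi>4nA_0$, then every BNE satisfies $\mathrm{OPT}_\Psi\le(\rho_n+6n\eta)\,T$.*

*Proof.* For $t\ge0$, let
$$U(t)=\sum_s\mathbb E\max\{tJ_\Psi(f)-\text{cost}\},$$
where the maximum ranges over the menu of worker $s$ and dropping out. The function $U$ is nondecreasing, and $U(0)=0$. Comparison with any affordable plan gives
$$t\,\mathrm{OPT}_\Psi\le B+U(t).\tag{9}$$

Let $T_i=\sum_s\mathbb E[Y_s\mid a_s=i/n]$, and let $c_i$ be the corresponding sum of expected costs. Then $T=\sum_i\pi_iT_i$ and $A=\sum_i\pi_i(i/n)T_i$. Multipliers are independent of types, so
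$$tT_i-c_i\le U(t)\qquad\text{for all }t\ge0.\tag{10}$$
At a BNE, each worker does at least as well as under any deviation in Lemma 3. Summing over the workers gives
$$\sum_i\pi_iU(i\lambda/n)\le B-\sum_i\pi_ic_i.\tag{11}$$

In particular $U(\lambda/n)\le B$, and (9) yields $\mathrm{OPT}_\Psi\le2nB/\lambda\le4n\max(A,A_0)$. The hypothesis now forces $A>A_0$. Hence $\lambda A=(1-\eta)B$.

Put $\Delta_i=U(i\lambda/n)-\big((i\lambda/n)T_i-c_i\big)$, which is nonnegative by (10). By (11), $\sum_i\pi_i\Delta_i\le B-\lambda A=\eta B$. By (3), $\sum_i\Delta_i\le2n\eta B$. Applying (10) at $t=(i-1)\lambda/n$ gives
$$U(i\lambda/n)-U((i-1)\lambda/n)\le\lambda T_i/n+\Delta_i .$$
Sum over $i$, and use (9) and (3):
$$\lambda\,\mathrm{OPT}_\Psi\le\lambda A+\eta B+\frac\lambda n\sum_iT_i+2n\eta B=\lambda\rho_nT+(2n+1)\eta B .$$
Finally, $B\le2\lambda A\le2\lambda T$. ∎

It remains to convert $T$ into accuracy. This step does not require the workers' contracts to match their densities.

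**Lemma 4.** *Fix the parameters, and consider a sequence of markets and strategy profiles with $\delta^2T\to\infty$. On events of probability at least $1-\kappa-o(1)$,*
$$\sqrt T\,(x^*-\theta)=X+o_P(1),$$
*where $X$ is centered with covariance $\sigma^2\mathrm{Id}$ and $\sigma^2\le M$. Along any subsequence on which $\sigma$ converges, $X$ converges in law to the centered Gaussian with the limiting covariance.*

*Proof.* The pairs $(\psi_s,\xi_s)$ are independent across workers. By (6),
$$\sum_s\mathbb Er_s^{-5/2}\le C\delta^{-1/2}T=o(T^{5/4}).\tag{12}$$
It follows that $\sqrt T\min_sr_s\to\infty$ in probability, and that $\sum_sr_s^{-3}\le(\sum_sr_s^{-5/2})^{6/5}=o_P(T^{3/2})$.

The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_sX_s|^{5/4}\le2\sum_s\mathbb E|X_s|^{5/4}$ for independent centered $X_s$. With (12), it shows that any sum of independent terms bounded by $Cr_s^{-2}$ is within $o_P(T)$ of its mean.

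In particular, $\sum_sr_s^{-2}\ge T/(2\Lambda_0)$ with probability tending to one. Put $h_1^2=12\Lambda_0K/T$. With probability tending to one we also have $\min_sr_s\ge h_1$, and hence
$$Q(h_1)\ge\tfrac12h_1^2\sum_sr_s^{-2}\ge3K .$$
Then $|\mathcal S'|>K$. On the event of Lemma 2, the final bandwidth satisfies $Q(h)\le e^\kappa K$ by (5). So $h<h_1$, and $|y|\le\kappa h_1=O(T^{-1/2})$.

Let $V=\sum_s\mathbb E|\psi_s(\xi_s)|^2\le CT$ and $H=\sum_s\mathbb E\operatorname{div}\psi_s(\xi_s)=(T+V)/2$. Invariance under signed permutations gives
$$\mathbb E\psi_s(\xi_s)=0,\qquad\sum_s\operatorname{Cov}\psi_s(\xi_s)=\frac VM\mathrm{Id},\qquad\sum_s\mathbb ED\psi_s(\xi_s)=\frac HM\mathrm{Id}.$$
We may assume $|y|\le\min_sr_s/2$. Taylor's theorem, with remainders at most $C|y|^2\sum r_s^{-3}$ and $C|y|\sum r_s^{-3}$, then gives
$$\sum_s\psi_s(z_s)=\sum_s\psi_s(\xi_s)-\frac HMy+o_P(\sqrt T),\qquad\sum_s\operatorname{div}\psi_s(z_s)=H+o_P(T).$$
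The claimed expansion follows, with $X=(M\sqrt T/H)\sum_s\psi_s(\xi_s)$. Its variance per coordinate is $4MTV/(T+V)^2\le M$. Finally, (12) is Lyapunov's condition for $X$. ∎

**Theorem 4.** *Fix $\Psi\subseteq\Psi_L$ and $\varepsilon\in(0,1)$. There are $n$, $\kappa$ and $N_0$ such that, in every market with $\delta^2\mathrm{OPT}_\Psi\ge N_0$, every BNE of Ariadne satisfies*
$$\mathrm{MSE}_\varepsilon\le v:=(\rho+\varepsilon)\,\frac M{\mathrm{OPT}_\Psi}.$$
*Moreover, with $G\sim N(0,v\,\mathrm{Id})$, for every $\alpha>0$,*
$$\Pr\Big(\frac1M\sum_m|x_m^*-\theta_m|\ge\alpha\Big)\le\Pr\Big(\frac1M\sum_m|G_m|\ge\alpha\Big)+\varepsilon .$$

*Proof.* Choose $n$, and then $\kappa\le\varepsilon/2$, so that $(1+\kappa)^2(\rho_n+6n\eta)\le\rho+\varepsilon$. If no $N_0$ works, there is a sequence of counterexamples with $\delta^2\mathrm{OPT}_\Psi\to\infty$. Since $\delta^2A_0$ is fixed, Theorem 3 eventually applies. It gives $\delta^2T\to\infty$ and $(1+\kappa)^2M/T\le v$.

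By Lemma 4, eventually $|\sqrt T(x^*-\theta)-X|\le\kappa M$ on an event of probability at least $1-\varepsilon$. As $\mathbb E|X|^2\le M^2$, we obtain $\mathrm{MSE}_\varepsilon\le(1+\kappa)^2M/T\le v$.

Now pass to a subsequence on which $\sigma$ converges. The $\ell^1$ norm of the limit of $X$ is stochastically dominated by that of $N(0,M\,\mathrm{Id})$, whose distribution function is continuous. So the second inequality holds uniformly in $\alpha$, with additive error $\kappa+o(1)$. This contradicts the choice of the sequence. ∎

### 6.3 Summary of Parameterization

Two choices of $\Psi$ are of particular interest.

**Corollary 1.** *For every noise density $f$, $r(f)\le\rho I(f)/J(f)$, and Ariadne meets this bound at every BNE.*

*Proof.* By scale invariance, $\mathrm{OPT}_{\Psi_L}\ge\mathrm{OPT}_f\cdot J_{\Psi_L}(f)/I(f)$. Choose $L$ by Theorem 2, and apply Theorem 4 with a smaller $\varepsilon$. ∎

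A single $L$ serves any finite family of shapes, so the platform need not know which of them is the best one to buy.

**Corollary 2 (Paying by Weight).** *With $\Psi=\{\psi_0\}$, workers submit only their data, and $p_s$ is proportional to $a_sq_s$. For Gaussian $f$, every BNE attains ratio $\rho M/(M-2)$.*

*Proof.* The function $\omega_{\psi_0}$ is constant. For $N(0,\sigma^2\mathrm{Id})$ we have $\mathbb E|\xi|^{-2}=1/((M-2)\sigma^2)$. Hence $J_\Psi=(M-2)/\sigma^2$, while $I=M/\sigma^2$. Apply Theorem 4. ∎

## 7 Performance Evaluation

We evaluate Ariadne analytically, against all mechanisms with nonnegative payments.

### 7.1 Baseline Methods

A *baseline mechanism* may depend on the market, randomize, and exchange arbitrary messages with the workers before and after sensing. Once its estimate is fixed, it may also use $\theta$ to compute the payments. Sensing choices remain hidden, and are made before any data are drawn. Payments must be nonnegative, with expected sum at most $B$ at the BNE under consideration.

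### 7.2 Market Settings

Fix $M\ge1$, a noise density $f$ and $\gamma\in(0,1/2)$. Put $j=J(f)+\gamma$, and choose $g\ge f$ with $I(g)<j$. Averaging over signed permutations and truncating at $\sup f$ do not increase $I$. So we may take $g$ invariant and bounded. Let $\mu=\int g\ge1$, and let $R$ be a perfect square with $(1+1/\gamma)/\sqrt R\le\gamma$.

Let $f_k$ and $g_k$ be $f$ and $g$ rescaled by $\sigma=\mu^{k/2}$. Let $\nu$ be a centered spherical Gaussian density with $I(\nu)\le\mu^{-R}(j-I(g))$. For $0\le i<k\le R$, define the *imitation densities*
$$d_{k,i}=\mu^{i-k}g_i+(1-\mu^{i-k+1})\,\nu .$$
These are noise densities. By convexity and direct comparison,
$$I(d_{k,i})\le\mu^{-k}j,\qquad\mu\,d_{k+1,k}\ge f_k,\qquad\mu\,d_{k+1,i}\ge d_{k,i}.\tag{13}$$

A worker of type $(k,c)$ can produce $f_k$ at cost $\mu^{-k}(c+\gamma)$, or any $d_{k,i}$ at cost $\mu^{-k}c$. Types are i.i.d. The level $k\in\{1,\dots,R\}$ has probability proportional to $\mu^k$. Independently, $c\in[0,1]$ has distribution function
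$$F(c)=\frac{\rho-1}{\rho-c}.$$
This distribution has an atom of mass $(\rho-1)/\rho$ at $0$ and mean $2-\rho$. On $(0,1)$ it satisfies $F+cF'=\rho F'$.

Let $\theta\sim N(0,\mathrm{Id})$, $Z=S\,\mathbb E\mu^{-k}$ and $B=Z(2-\rho+\gamma)$. The plan in which every worker produces her $f_k$ is affordable, so
$$\mathrm{OPT}_f\ge Z\,I(f).\tag{14}$$

### 7.3 Results

**Theorem 5.** *In this market, every BNE of every baseline mechanism satisfies*
$$\mathbb E\sum_{s\in\mathcal S'}I(f_s)\le Z\Big(\frac{(1+\gamma)(J(f)+\gamma)}\rho+\gamma I(f)\Big).$$

*Proof.* For a given worker of type $(k,c)$, let $\alpha_k(c)$ be her probability of sensing, and $\beta_k(c)$ her probability of taking the costlier option $f_k$. Let $P_k(c)$ and $u_k(c)$ be $\mu^k$ times her expected payment and utility. Then
$$u_k=P_k-c\,\alpha_k-\gamma\beta_k\ge0 .$$
Write $\langle\cdot\rangle$ for the average over workers, over a *uniform* level $k$, and over $c\sim F$. By the choice of level probabilities, budget feasibility says that $\langle P\rangle\le2-\rho+\gamma\le1$. By (13), the expected total information is at most
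$$Z\big(j\langle\alpha\rangle+I(f)\langle\beta\rangle\big).\tag{15}$$

*Step 1: private costs limit participation.* This is Myerson's envelope argument [21]. Type $(k,c)$ can behave exactly as type $(k,c')$ does, so
$$u_k(c)\ge u_k(c')+(c'-c)\,\alpha_k(c').$$
Hence $\alpha_k$ is nonincreasing, and $u_k(c)\ge\int_c^1\alpha_k$. Therefore
$$\mathbb E_cP_k\ge\int_0^1\alpha_k\,(cF'+F)\,dc=\rho\int_0^1\alpha_kF'\,dc\ge\rho\,\mathbb E_c\alpha_k-(\rho-1).$$
With the budget constraint, this gives $\langle\alpha\rangle\le(1+\gamma)/\rho$.

*Step 2: nonnegative payments limit effort.* For $k<R$, type $(k+1,c)$ can simulate the whole strategy of type $(k,c)$, with one change. Whenever the simulated type would sense with a density $d$, she senses with an imitation density $d'$ from her own menu that satisfies $\mu d'\ge d$. Such a density exists by (13). She then continues the simulation with the data she obtains.

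Everything other than her own noise keeps its distribution, and her payment is a nonnegative function of that noise. Her expected payment is therefore at least $1/\mu$ times that of type $(k,c)$. Her expected cost is $\mu^{-k-1}c\,\alpha_k(c)$. Thus
$$u_{k+1}(c)\ge P_k(c)-c\,\alpha_k(c)=u_k(c)+\gamma\beta_k(c).$$

In other words, inducing effort at one level raises the rent at all later levels. Summation gives $\sum_ku_k\ge\gamma\sum_k(R-k)\beta_k$. Hence $\gamma\langle(R-k)\beta\rangle\le\langle u\rangle\le1$. Only a fraction $1/\sqrt R$ of the levels have $R-k<\sqrt R$, so
$$\langle\beta\rangle\le\frac1{\sqrt R}+\frac1{\gamma\sqrt R}\le\gamma .$$
Substituting both bounds into (15) proves the theorem. ∎

We next evaluate $J$. Let $\Phi_M$ be the chi-squared distribution function with $M$ degrees of freedom.

**Theorem 6.**

*(a) If $M\le2$, then $J(f)=0$ for every $f$.*

*(b) If $M\ge3$ and $f$ is Gaussian, then $J(f)/I(f)=2\Phi_M(2M-4)-\Phi_{M+2}(2M-4)$.*

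*(c) Suppose the coordinates of $\xi$ are i.i.d. with a fixed even density $\varphi^2$, where $0<\varphi\in H^2(\mathbb R)$. If $\xi_1$ and $(\varphi''/\varphi)(\xi_1)$ have finite fourth moments, then $J(f)/I(f)=1-O(1/M)$.*

*Proof.* Put $\phi=\sqrt f$.

(a) Take $z\in C_c^\infty$ close to $\phi$ in $H^1$. In dimension one or two, there are compactly supported functions $\chi\ge0$ that equal $1$ on the support of $z$ and have arbitrarily small $\int|\nabla\chi|^2$. A linear cutoff works for $M=1$, and a logarithmic one for $M=2$. Then $|\phi-z|+\|z\|_\infty\chi$ majorizes $\phi$ and has arbitrarily small energy.

(b) Take unit variance, and put $r_0^2=2(M-2)$. Let $v=\phi$ for $|x|\le r_0$, and continue $v$ as a multiple of $|x|^{2-M}$ outside. The radial logarithmic derivatives of $\phi$ and $|x|^{2-M}$ are $-r/2$ and $-(M-2)/r$. They agree at $r_0$, and the second is larger beyond it. So $v$ is $C^1$, $v\ge\phi$, and
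$$-4\Delta v=(2M-|x|^2)\,\phi\,\mathbf 1_{|x|\le r_0}\ge0 .$$
This function is supported where $v=\phi$, so $\langle v,v'-v\rangle\ge0$ for every $v'\ge\phi$. Hence $v$ is the minimizer in (2), and
$$J(f)=4\|v\|^2=\mathbb E\big[(2M-|\xi|^2)\mathbf 1_{|\xi|\le r_0}\big]=2M\Phi_M(r_0^2)-M\Phi_{M+2}(r_0^2).$$
Divide by $I(f)=M$.

(c) Put $W=-4\Delta\phi/\phi$. Then $W(\xi)$ is a sum of $M$ i.i.d. terms, and its mean is $I(f)>0$. For $0\le d\in H^1$, Hardy's inequality $4\int|\nabla d|^2\ge(M-2)^2\int d^2/|x|^2$ gives
$$4\|\phi+d\|^2\ge I(f)+2\int W\phi d+(M-2)^2\int\frac{d^2}{|x|^2}\ge I(f)-\frac{\mathbb E[|\xi|^2W_-(\xi)^2]}{(M-2)^2}.$$
The negative part satisfies $W_-\le|W-\mathbb EW|$. By Cauchy–Schwarz, the last numerator is $O(M^2)$. So $J(f)\ge I(f)-O(1)$, while $I(f)$ is proportional to $M$. ∎

*Proof of Theorem 1.* Theorem 2 and Corollary 1 give positivity of $J$ and the upper bound. For the lower bound, let $S\to\infty$ in the market of Section 7.2. Its densities do not depend on $S$, so for $M\ge3$ we have $\delta^2\mathrm{OPT}_f\to\infty$. By Lemma 1, Theorem 5 and (14), any baseline mechanisms and equilibria satisfy
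$$\liminf_{S\to\infty}\frac{\mathrm{MSE}_\varepsilon}{M/\mathrm{OPT}_f}\ge\frac{(1-5\sqrt\varepsilon)\,I(f)}{(1+\gamma)(J(f)+\gamma)/\rho+\gamma I(f)} .$$
Let $\gamma,\varepsilon\to0$. The right side tends to $\rho I(f)/J(f)$ if $M\ge3$, and to infinity if $M\le2$, by Theorem 6(a). ∎

Table 1 gives the values for the Gaussian benchmark.

| Number of tasks $M$ | 1, 2 | 3 | 4 | 5 | 10 | 30 |
|---|---|---|---|---|---|---|
| $J/I$ | 0 | 0.704 | 0.865 | 0.927 | 0.992 | >0.9999 |
| Optimal ratio | ∞ | 2.246 | 1.830 | 1.706 | 1.595 | 1.582 |
| Guarantee for paying by weight | n/a | 4.746 | 3.164 | 2.637 | 1.977 | 1.695 |

*Table 1: Ratios against the best affordable Gaussian plan.*

The proof of Theorem 6(b) also identifies the score that Ariadne's contracts approximate. For standard deviation $\sigma$ and residual $z$, it is
$$\Big(\frac{2M}{\sigma^2}-\frac{|z|^2}{\sigma^4}\Big)\mathbf 1\{|z|^2\le2(M-2)\sigma^2\}.$$
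This has the quadratic form of the Theseus payment, cut off shortly before it would become negative.

## 8 Conclusion

In a large crowd, the exact worst-case price of buying data without fines is $\frac e{e-1}\cdot I(f)/J(f)$. The first factor comes from private costs and the second from hidden effort. Ariadne pays this price at every equilibrium. Ground truth, bids, priors and the ability to select an equilibrium cannot reduce it.

The guarantees are asymptotic, and we have not optimized $K$ or $N_0$. They assume independent workers whose noise is unbiased and treats the tasks alike. The lower bound uses non-Gaussian imitations. If all menus are known to be Gaussian, taking $g=f$ and $j=I(f)+\gamma$ in Section 7.2 still gives the lower bound $e/(e-1)$. For that restricted model, our results therefore place the optimal ratio between $e/(e-1)$ and the value in Table 1. The two differ by less than 1% at ten tasks.
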